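# Competing for Boundedly Rational Consumers: A Short Proof and a Correction

Claude

*Autonomous unpublished manuscript*

**Abstract**

Schlag (2004) derives equilibrium prices in a market where consumers minimize maximum regret. The hard step is to verify that the consumers' two state confidence rule is optimal. We replace this verification by one inequality between successive continuation values. The proof works for any number of firms and also covers the simple reinforcement rule.

For two firms the original statement turns out to fail for discount factors between about 0.612 and 0.618. A change in the rule's opening moves restores it there with the same prices. We also give a short proof that sequential minimax regret selects marginal cost pricing.

JEL Classification: D43, D81, C72.

Keywords: minimax regret, price competition, bandit problem.

## 1 Introduction

A model of boundedly rational consumers is more convincing when their rules of thumb solve a well defined problem. Minimax regret supplies such a problem without requiring a prior (Wald, 1950; see Berry and Fristedt, 1985, for bandit problems). The difficulty is that a proposed rule must be checked against every environment, and even a very simple rule can lead to a long calculation.

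Schlag (2004) carries out this program for a market with rational firms. We take his main theorem to be the characterization of equilibrium under the two state confidence rule, together with the minimax property on which it rests (his Propositions 2 and 10). It is stated for two or three firms and for discount factors up to
$$\varphi=\tfrac12(\sqrt5-1).$$
For three firms the proof writes regret as a rational function of the three expected payoffs. It then signs the partial derivatives one at a time, using further derivatives of their polynomial factors. For two firms it refers to Schlag (2003). We know of no other proof.

Our argument never computes regret in a general environment. It rests on one observation: *a stay at any firm, however long, leaves the consumer at least as well off as wasting a single round there.* All firms but the best can therefore be eliminated at once. What remains is an inequality in one variable. For three or more firms it follows from $t(1-t)\le\frac14$, and for two firms it is settled by completing a square. The same lines prove Schlag's results on the simple reinforcement rule (his Propositions 1 and 9).

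For three firms we obtain the theorem exactly as stated, and we extend it to all larger numbers of firms. For two firms it cannot be proved as stated, because it is false when the discount factor lies in $(\delta^*,\varphi]$. Here $\delta^*\approx0.6117$ is the root in $(0,1)$ of
$$Q(\delta)=\delta^4-2\delta^3+5\delta^2+4\delta-4 .$$
We prove the theorem up to $\delta^*$, disprove it on the remaining interval, and give an amended rule for which all its conclusions hold on that interval. The correction concerns the rule as defined in Schlag (2004), on which we also rely for the content of Schlag (2003).

Schlag's other principal finding is that sequential minimax regret selects marginal cost pricing, which rests on his Proposition 7. Here we keep his backward induction, but replace the analysis of a whole family of rules by a rescaling argument.

Several ingredients are borrowed. The model, the rules (except the amended one) and the first order conditions for firms are Schlag's. So is the use of problems with a single paying action to bound regret from below. With two actions and binary payoffs, the simple reinforcement and two state rules go back to Robbins (1952, 1956), and the $k$ state rules below are the automata of Tsetlin (1961). Cutting play into stays at one action is a standard renewal argument. No result of these papers is assumed in the proofs.

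Section 2 describes the market. Sections 3 and 4 derive equilibrium prices when these are deterministic and random, respectively. The appendix treats the consumer's problem. Its core is Section A.3, which depends only on Section A.1.

## 2 The Market

There are $n\ge2$ firms selling a homogeneous good at marginal cost $c\in(0,1)$. In every round each of finitely many identical consumers visits one firm and sees only its price $p$. She buys one unit if $p\le1$, and her payoff is $\max\{1-p,0\}$.

Under *deterministic pricing* each firm commits to one nonnegative price. Under *random pricing* it commits to a distribution on $[0,1]$, from which its price is drawn independently in each round. A firm maximizes expected long run average profit per consumer, taking the lower limit if the average does not converge.

Consumers have discount factor $\delta\in(0,1)$. In an *equilibrium* their shopping rule attains minimax regret, as defined in Section A.1, and no firm gains by deviating. An equilibrium is *symmetric* if all firms make the same choice and all consumers use the same rule. Throughout,
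$$S=1+\delta+\dots+\delta^{n-1}.$$
Note that $\delta\le\varphi$ is equivalent to $\delta+\delta^2\le1$.

## 3 Equilibrium Analysis

Let $n=2$ and let pricing be deterministic. The *censored reinforcement rule* starts at each firm with probability $\frac12$. While only one firm has been seen, it returns there with probability equal to the payoff received. Once both have been seen, it visits only a firm with the highest payoff, with ties broken in any way.

Proposition 3 shows that this is the only behavior attaining sequential minimax regret when $\delta\le\frac12$, and that none does when $\delta>\frac12$.

If both prices are positive, a consumer using this rule almost surely sees both. Suppose both firms charge $p$.

- If $p\le1$, some firm earns at most $(p-c)/2$. When $p<c$ it gains by charging $c$. When $p>c$ it gains by undercutting slightly, which earns almost $p-c$.
- If $p>1$, profits are zero and any price in $(c,1)$ does better.
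- If $p=c$, a lower price cannot be profitable and a higher price has no customers in the long run.

We have shown the following.

**Proposition 1** *Let $n=2$, let pricing be deterministic, and require consumers to attain sequential minimax regret. If $\delta\le\frac12$, the unique symmetric equilibrium price is $c$. If $\delta>\frac12$, there is no equilibrium.*

## 4 Random Pricing

### 4.1 Confidence Rules

The *$k$ state rule* arranges the firms in a random cyclic order and starts at each with probability $1/n$. It keeps a confidence level in $\{1,\dots,k\}$, which equals 1 on arrival at a firm. Each round is declared a *success* with probability equal to the payoff received, and a *failure* otherwise. A success raises the level by one unless it is already $k$. A failure lowers it by one, except that a failure at level 1 sends the consumer to the next firm. We call an uninterrupted stay at one firm a *spell*.

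The cases $k=1$ and $k=2$ are Schlag's *simple reinforcement rule* and *two state confidence rule*. For $n=2$ we also define the *amended rule*, which uses three states in its first two spells and two states thereafter.

### 4.2 Equilibrium Prices

Suppose consumers use the $k$ state rule with $k\in\{1,2\}$. A firm with expected price zero keeps every visitor and makes a loss, which it could avoid by charging 1. So in equilibrium all expected prices $\bar p_j$ are positive.

At expected price $y>0$, the mean spell length $t_k$ satisfies $t_1=1/y$ and $t_2=1+(1-y)(t_1+t_2)$. Hence $t_k=y^{-k}$. Each cycle contains one spell at each firm, so by the law of large numbers market shares are proportional to $\bar p_j^{-k}$. With expected price $y$, firm $i$ therefore earns
$$R(y)=\frac{y-c}{1+Ay^k},\qquad A=\sum_{j\ne i}\bar p_j^{-k}.$$
This also holds at $y=0$. The amended rule gives the same profits as $k=2$, since two finite spells do not affect long run averages.

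For $k=1$, $R$ is strictly increasing, so the unique best response is $y=1$.

For $k=2$, $R'(y)$ has the sign of $1+Ay(2c-y)$, which changes exactly once on $(0,\infty)$, from positive to negative. When $y$ and all rivals' expected prices equal $\bar p$, this is the sign of $2(n-1)c-(n-2)\bar p$. So $\bar p$ is a best response to itself exactly when this expression is zero, or is positive with $\bar p=1$.

Propositions 4 and 5 say when the consumers' rules attain minimax regret. Combining them with these best responses gives the result.

**Proposition 2** *Let pricing be random.*

*(i) Let $S\le\sqrt n$. There is an equilibrium with given price distributions and the simple reinforcement rule if and only if every firm charges 1.*

*(ii) Let $n\ge3$ and $\delta\le\varphi$, or $n=2$ and $\delta\le\delta^*$. A common price distribution with mean $\bar p$ and the two state confidence rule form an equilibrium if and only if*
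$$\bar p=\begin{cases}1&\text{if } n=2,\\[2pt] \min\left\{1,\dfrac{2(n-1)}{n-2}\,c\right\}&\text{if } n\ge3.\end{cases}$$

*(iii) Let $n=2$ and $\delta^*<\delta\le\varphi$. The two state confidence rule is not part of any equilibrium. The conclusion of (ii) holds with the amended rule in its place.*

The condition in (i) reads $\delta\le\sqrt2-1$ for $n=2$ and $\delta\le\frac12\sqrt{4\sqrt3-3}-\frac12$ for $n=3$. These are Schlag's bounds. For $n=3$, part (ii) gives the price $\min\{1,4c\}$ of his Proposition 2.

## 5 Conclusion

Comparing a spell with one wasted round reduces the consumer's problem to one variable, whatever the number of firms. This shortens the proof and locates the exact threshold in a duopoly. It also shows that entry does not remove the markup: under the two state confidence rule, the symmetric equilibrium price tends to $\min\{1,2c\}$ as the number of firms grows.

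## A Choosing a Rule

### A.1 Minimax Regret

A *decision problem* has $n$ actions. Action $i$ yields independent payoffs from a fixed distribution on $[0,1]$ with mean $\pi_i$. The problem is *deterministic* if these distributions are point masses. A *rule* chooses actions, possibly at random, on the basis of its own past actions and payoffs. If it receives $X_t$ in round $t$, its *regret* is
$$r=\max_i\pi_i-(1-\delta)\,E\sum_{t\ge1}\delta^{t-1}X_t .$$
A rule *attains minimax regret* if it minimizes the supremum of $r$. The supremum runs over all problems under random payoffs, and over deterministic problems under deterministic payoffs.

In either setting every rule satisfies
$$\sup r\ \ge\ 1-S/n. \tag{1}$$
To see this, let $D_i$ be the problem in which action $i$ pays 1 and all others pay 0. Fix the rule's random draws, and list the actions in the order in which it first tries them when all payoffs are 0. In $D_i$ it makes the same choices until it first tries $i$. So it earns at most $\delta^{j-1}$ in $D_i$ if $i$ is $j$th on the list, and nothing if $i$ is not listed. Its payoffs in $D_1,\dots,D_n$ thus sum to at most $S$. Taking expectations gives (1).

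### A.2 Sequential Minimax Regret

Let $n=2$ and let payoffs be deterministic. A history is *consistent* if each action in it always yields the same payoff. A rule attains *sequential minimax regret* if, after every consistent history including the empty one, its continuation minimizes maximum regret over the problems that agree with the observed payoffs.

**Proposition 3** *If $\delta\le\frac12$, a rule attains sequential minimax regret if and only if it is the censored reinforcement rule, with arbitrary tie breaking. If $\delta>\frac12$, no rule attains it.*

**Proof.** Once both payoffs are known, a rule is optimal exactly when it chooses only best actions.

Suppose only one action has been tried and it pays $x$. Let $\tau$ be the number of further rounds spent on it, and put $B=E\delta^\tau$ with $\delta^\infty=0$. Every $B\in[0,1]$ is feasible. The worst cases are that the other action pays 0 or 1, so maximum regret is
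$$\max\{(1-\delta)Bx,\ (1-B)(1-x)\}.$$
The unique minimizer is $B=(1-x)/(1-\delta x)$. The same value is required one round later, so the probability $\lambda$ of staying satisfies $B=1-\lambda+\lambda\delta B$. This gives $\lambda=x$. Conversely, always staying with probability $x$ produces this $B$.

Only the first round remains. Call a rule a *candidate* if it behaves as above from round two on. For payoffs $x\ge y$, a candidate's regret averaged over the two labelings of the actions is
$$\rho(x,y)=\frac{1-\delta}{2}\left[\frac{x-y}{1-\delta y}+(1-x)\frac{\delta(x-y)}{1-\delta x}\right].$$
The two terms come from starting with the worse and the better action. If the first choice is uniform, $\rho$ is the regret under each labeling.

If $\delta\le\frac12$, the bracket is at most $x+(1-x)=1$, so a uniform first choice is optimal by (1). Starting with probabilities $a$ and $1-a$ gives regret $(1-\delta)\max\{a,1-a\}$ in $D_1$ or $D_2$, so no other first choice is optimal.

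If $\delta>\frac12$, the bracket exceeds 1 when $y=0$ and $1/(2\delta)<x<1$. Every candidate then has maximum regret at least $M=\sup\rho>(1-\delta)/2$. Now apply the censored reinforcement rule with staying probability $\min\{1,x/\delta\}$ in place of $x$.

- If $y\le x\le\delta$, its regret is $\delta\rho(x/\delta,y/\delta)\le\delta M$.
- If $x>\delta$, it never leaves an action that is strictly better, and its regret is
$$\frac{1-\delta}{2}\cdot\frac{x-y}{1-\min\{y,\delta\}}\le\frac{1-\delta}{2}.$$

Both bounds are below $M$, so no candidate is optimal at the empty history. ■

### A.3 The Simple Reinforcement and Two State Confidence Rules

**Proposition 4** *Under deterministic or random payoffs, the following rules attain minimax regret, with value $1-S/n$:*

*(i) the simple reinforcement rule, if $S\le\sqrt n$;*

*(ii) the two state confidence rule, if $n\ge3$ and $\delta\le\varphi$;*

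*(iii) the two state confidence rule, if $n=2$ and $\delta\le\delta^*$.*

**Proof.** By (1) it suffices to show $r\le1-S/n$ for each cyclic order. The polynomial $Q$ is increasing on $[0,1]$ and $Q(\frac35)<0<Q(\varphi)$. Thus $\frac35<\delta^*<\varphi$, and $\delta+\delta^2\le1$ holds in both (ii) and (iii).

*Step 1: a spell is no worse than one wasted round.* Consider a spell of length $T\ge1$ at an action with mean $x$. Put $p=1-x$ and $b=E\delta^T\le\delta$. Let $v$ and $v'$ be the expected normalized discounted payoffs from the start of this spell and of the next. Whether a round belongs to the spell is decided before its payoff is drawn, so
$$v=(1-b)x+bv'. \tag{2}$$
It follows that
$$p(1-b)\le1-\delta\quad\Longrightarrow\quad v\ge\delta v', \tag{3}$$
because then $1-v=(1-b)p+b(1-v')\le1-\delta+\delta(1-v')$.

Write $b_k$ for $b$ under the $k$ state rule, and set $b_0=1$. After an initial success, the time needed to return to level 1 is distributed as a spell with $k-1$ states (it is zero if $k=1$). Hence
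$$b_k=\delta p+\delta x\,b_{k-1}b_k. \tag{4}$$
Solving for $k=1,2$ gives
$$b=\frac{\delta pw}{1-\delta+\delta pw},\qquad w=\begin{cases}1&\text{if }k=1,\\ 1-\delta x&\text{if }k=2.\end{cases} \tag{5}$$
The hypothesis of (3) says that the denominator in (5) is at least $1-x$. For $k=1$ the denominator is $1-\delta x$. For $k=2$ it is $1-(\delta+\delta^2p)x$, and $\delta+\delta^2\le1$. So $v\ge\delta v'$ in all cases.

*Step 2: reduction to one variable.* Number the actions along the cycle so that action 1 is best. Let $v_i$ be the value at the start of a spell at action $i$, and let $x,p,b,w$ now refer to action 1. By Step 1,
$$v_n\ge\delta v_1,\quad v_{n-1}\ge\delta^2v_1,\quad\dots,\quad v_2\ge\delta^{n-1}v_1 .$$
So the rule earns $\frac1n\sum_iv_i\ge Sv_1/n$. Moreover (2) gives $v_1\ge(1-b)x+b\delta^{n-1}v_1$, which by (5) is
$$v_1\ge\frac{x}{1+pK},\qquad K=(S-1)w .$$
Therefore
$$r\ \le\ x-\frac Sn\cdot\frac{x}{1+pK}\ =\ 1-\frac Sn+\frac pn\left(S\,\frac{1+K}{1+pK}-n\right), \tag{6}$$
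with equality when all other actions pay 0. It remains to prove
$$S\,\frac{1+K}{1+pK}\le n. \tag{7}$$

*Step 3: proof of (7).* Since $1+K=(1+pK)+xK$, the left side is at most $S(1+xK)$.

In case (i), $xK\le S-1$, so this is at most $S^2\le n$.

In case (ii), put $S'=1+\delta+\dots+\delta^{n-2}$. Then $xK=S'\cdot\delta x(1-\delta x)\le S'/4$. As $1+\delta+\delta^2\le2$ and $1/(1-\delta)<\frac83$,
$$S\left(1+\frac{S'}4\right)\le\begin{cases}2\cdot\frac32=3&\text{if }n=3,\\[2pt] \frac83\cdot\frac32=4&\text{if }n=4,\\[2pt] \frac83\cdot\frac53<5&\text{if }n\ge5.\end{cases}$$

In case (iii), (7) is equivalent to $\delta(1-\delta x)(2x-1+\delta)\le1-\delta$. Completing the square turns this into
$$Q(\delta)\le\left(4\delta x-2-\delta+\delta^2\right)^2, \tag{8}$$
which holds because $Q(\delta)\le0$. ■

### A.4 The Amended Rule

This section is needed only for the interval on which the original statement fails.

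**Proposition 5** *Let $n=2$ and $\delta^*<\delta\le\varphi$. Under deterministic or random payoffs, the amended rule attains minimax regret, with value $(1-\delta)/2$. The two state confidence rule does not attain minimax regret.*

**Proof.** Write $b=b_2$ and $w=1-\delta x$. By (4), $b_3=\delta p/(1-\delta xb)$. Using $p(1-b)\le1-\delta$, and then $\delta+\delta b\le1$, we get
$$p(1-b_3)=\frac{p(1-\delta)+\delta x\,p(1-b)}{1-\delta xb}\le(1-\delta)\frac{p+\delta x}{1-\delta xb}\le1-\delta .$$
So (3) applies to three state spells as well.

Let $x$ be the best mean. Let $v_1\ge(1-b)x/(1-\delta b)$ be the two state value from Step 2, and put $u=(1-b_3)x+b_3\delta v_1$. By (2) and (3), the amended rule earns at least $u$ if it starts with the best action, and at least $\delta u$ otherwise. Also
$$x-u=b_3(x-\delta v_1)\le\delta(1-\delta)p\cdot\frac{x}{(1-\delta xb)(1-\delta b)} . \tag{9}$$

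We claim that the last fraction is at most 1. Since $\delta\ge\frac12$, we have $2xw\le x(2-x)\le1$, and so
$$\delta^2(1+x)w=\delta^2pw+2\delta^2xw\le\delta pw+1-\delta .$$
By (5) this gives $\delta(1+x)b\le p$. Thus $(1-\delta xb)(1-\delta b)\ge1-p=x$, as claimed. Consequently
$$r\le\frac{1-\delta}2\,x+\frac{1+\delta}2\,(x-u)\le\frac{1-\delta}2\bigl(x+\delta(1+\delta)p\bigr)\le\frac{1-\delta}2 .$$
By (1), the amended rule attains minimax regret and the value is $(1-\delta)/2$.

Finally, let the two state confidence rule face the deterministic payoffs 0 and
$$x=\frac{2+\delta-\delta^2}{4\delta},$$
which lies in $(0,1)$ because $\delta>\frac35$. The right side of (8) is zero while $Q(\delta)>0$, so (7) fails. Since (6) is an equality in this problem and $p>0$, regret exceeds $(1-\delta)/2$. ■

For a numerical check, take $\delta=\varphi$ and payoffs $0.9$ and $0$. Both (6) and the regret formula in Section A.8 of Schlag (2004) give $r\approx0.19132$ for the two state confidence rule, whereas the minimax value is $(1-\varphi)/2\approx0.19098$.
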